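# Almost Sure Convergence of the Online "Nonnegative PCA" Algorithm for Any Number of Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the "nonnegative PCA" rule, which Plumbley and Oja conjectured to separate nonnegative well-grounded sources. They proved that, for two sources, the averaged rule has no nondegenerate stationary points other than the separating ones. We prove convergence of the online rule, with a small constant learning rate, for any number of sources. If the weights are orthonormalized and sign-corrected at a random fraction of the steps, they converge almost surely to a separating matrix from every initial value. The error after $k$ samples is of order $1/k$, which is optimal. The sources must have positive density near the origin and satisfy a moment condition, but need only be uncorrelated. For the unmodified rule, and a class of sources that includes the i.i.d. case, we show that almost every run either separates or degenerates, and we find exactly the initial values from which separation is possible. We also show that some safeguard is necessary for separation with probability one.**

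***Index Terms*—Almost sure convergence, controllability, independent component analysis (ICA), nonnegative PCA, subspace learning rule.**

## I. Introduction

In nonnegative independent component analysis we observe samples of

$$x=As, \tag{1}$$

where $A$ is an unknown nonsingular $n\times n$ matrix and $s$ is a vector of nonnegative sources. The data are whitened to $z=Vx$ without removing the mean. If the sources are well grounded, an orthogonal matrix $W$ that makes $y=Wz$ nonnegative recovers them up to order [2]. To find such a matrix online, Plumbley and Oja [1] proposed the *nonnegative PCA* rule

$$\Delta W=\mu\, y_+(z-W^Ty_+)^T,\qquad y_+=\max(y,0), \tag{2}$$

and conjectured that it extracts the sources under reasonable conditions.

Their analysis concerns the ordinary differential equation (ode) obtained by averaging (2), written in terms of $H=WVA$. The main result [1, Theorem 1] is for $n=2$: a full rank $H$ with a positive entry in each row is stationary if and only if it is a permutation matrix. Convergence was proved only for $n=1$, and even the local stability of the permutation matrices was left open.

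Oja and Plumbley [3] subsequently gave a Lyapunov function for a related gradient flow on the orthogonal matrices, and Ye [4] studied a discrete-time version. Descent arguments of this kind lead to stationary points of the cost, but do not by themselves show that the limit is separating. For the network of Pehlevan *et al.* [5], the separating state is known to be stationary. Lipshutz *et al.* [6] use (2) as a benchmark for further online networks, without convergence proofs. We know of no earlier proof that (2), or one of these relatives, separates an arbitrary number of sources almost surely.

In this paper we work with the online rule itself. Its fluctuations vanish at a separating matrix, and with a constant learning rate they can carry the weights out of other regions. This principle was used by Wojtowytsch [7] for stochastic gradient descent, assuming noise in all directions and a Łojasiewicz inequality that gives exponential local convergence. Neither assumption holds here. The update (2) has rank one, its inputs are confined to a cone, and its restoring force against rotations is only quadratic.

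We therefore prove two new facts: suitable inputs can steer any nondegenerate matrix to a permutation, and the permutations admit a local Lyapunov function. The passage from steering to probability, and the use of supermartingales, are standard [8], [9]. From [1] we take the idea of dividing the input space into regions in which the rule is linear.

## II. Algorithm and Main Results

Vector inequalities are entrywise, $y_-=(-y)_+$, and $e_j$ is the $j$th coordinate vector. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

### A. Pre-Whitening

Let $n\ge2$, and let the samples be independent copies of a vector $s\ge0$ with identity covariance matrix. Put $m=E\{s\}>0$ and $C=E\{ss^T\}=I+mm^T$. As in [1], whitening is exact, so $VA$ is orthogonal. Throughout, we assume that for some $\delta,K>0$:

- **(A1)** $\Pr(s\in\mathcal S)\ge \operatorname{vol}(\mathcal S)/K$ for every Borel set $\mathcal S\subset[0,\delta]^n$.
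- **(A2)** $E\{(1+|s|^4)\,1[s_i\le t|s|]\}\le Kt$ for all $i$ and $0<t\le1$.

Call the sources *regular* if they are independent, have finite fifth moments, and have bounded densities $p_i$ with positive limits $p_i(0+)$. Regular sources satisfy (A1). They also satisfy (A2): for $t\le1/2$, the event $s_i\le t|s|$ implies $|s|\le2|s'|$ and $s_i\le2t|s'|$, where $s'$ omits $s_i$, and we integrate over $s_i$ first.

### B. Parameter Update Step

Fix $\mu>0$ and $0\le\rho<1$. For each sample we do the following.

1. Apply (2).
2. With probability $\rho$, independently of everything else, replace $W$ by $(WW^T)^{-1/2}W$, or by $I$ if $W$ is singular, and then negate each row whose inner product with $E\{z\}$ is negative.

Thus $\rho=0$ is the unmodified rule. Orthonormalization and row inversion are both mentioned in [1], and neither requires knowledge of $A$. In terms of $H$, the first step is

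$$H\mapsto H+\mu f(H,s),\qquad f(H,s)=u(s-H^Tu)^T,\quad u=(Hs)_+, \tag{3}$$

and the ode of [1] is $\dot H=F(H):=E\{f(H,s)\}$. We write $\Pi$ for the map on $H$ induced by the second step, and $H_k$ for the matrix after $k$ samples.

### C. Main Results

**Theorem 1:** *Let $0<\rho<1$. There is $\mu_0>0$, depending only on $\rho$ and the source distribution, such that for every $0<\mu\le\mu_0$ and every $H_0$, the sequence $H_k$ converges almost surely to a permutation matrix $H_\infty$. Moreover,*

$$E\min\{1,\|H_k-H_\infty\|^2\}\le K_1/k^2, \tag{4}$$

*where $K_1$ does not depend on $k$ or $H_0$.*

Call a matrix *admissible* if every row has a positive entry and no row is a positive multiple of another. This is weaker than the hypothesis on $H$ in [1, Theorem 1]. For stability of the unmodified rule we use either of the following conditions.

- **(B1)** Either $n=2$, or the sources are exchangeable (for example, i.i.d.).
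- **(B2)** The sources are regular and $m_j\kappa_j\le3(1+m_i^2\tau_i)$ for all $i\ne j$, where $\kappa_j=E\{(s_j-m_j)^3\}$ and $\tau_i=\sum_{l\ne i}m_l^2$.

**Theorem 2:** *Let $\rho=0$, and let $\pi(H_0)$ be the probability that $H_k$ converges to a permutation matrix.*

*(a) For every $\mu>0$, almost surely, if $H_k$ has an admissible limit point then it has a permutation matrix as a limit point.*

*(b) Under (B1) or (B2), there is $\mu_0>0$ such that the following holds for $0<\mu\le\mu_0$. Almost surely, if $H_k$ has an admissible limit point then it converges to a permutation matrix. Also, $\pi(H_0)>0$ if and only if $H_0$ is admissible, and $\pi(H_0)\to1$ as $H_0$ approaches a permutation matrix.*

*(c) Under (B1) or (B2), every permutation matrix is asymptotically stable for the ode, and nearby solutions converge to it at rate $O(1/t)$.*

*(d) For every $\mu>0$, we have $\pi(H_0)<1$ whenever $H_0$ has a negative entry.*

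Part (b) takes the conclusion of [1, Theorem 1] from stationary points with $n=2$ to limit points of the algorithm with any $n$. Part (d) shows that Theorem 1 is false for $\rho=0$.

## III. Analysis of the Algorithm

### A. Steering by the Inputs

**Lemma 1:** *If $\rho=0$ and $H_0$ is not admissible, then $\pi(H_0)=0$.*

*Proof:* A nonpositive row has $u_i=0$ and never changes. If two rows satisfy $h_l=\lambda h_i$ with $\lambda>0$, then $u_l=\lambda u_i$, so (3) preserves this relation. ∎

Write $H\leadsto H'$ if $H'$ is in the closure of the set of matrices obtained from $H$ by finitely many updates (3) with inputs in $[0,\delta]^n$. Since (3) is continuous, this relation is transitive.

**Lemma 2:** *Let $\mu>0$ be arbitrary.*

*(a) If $H\leadsto H'$ and $\mathcal N$ is a neighborhood of $H'$, there are $T$ and $p>0$ such that, from every matrix sufficiently near $H$, the unmodified rule is in $\mathcal N$ after $T$ steps with probability at least $p$.*

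*(b) If $s^1,\dots,s^N\ge0$ and $\dot H=\sum_lf(H,s^l)$, then $H(0)\leadsto H(t)$ for $t\ge0$, as long as the solution exists.*

*(c) If $q\ge0$ is a unit vector and $(Hq)_+\ne0$, then*

$$H\leadsto H+a(q-H^Ta)^T,\qquad a=(Hq)_+/|(Hq)_+|. \tag{5}$$

*Proof:* Part (a) follows from continuity, since by (A1) every neighborhood of a point of $[0,\delta]^n$ has positive probability.

For (b), note that $f$ is locally Lipschitz and $f(H,\theta s)=\theta^2f(H,s)$ for $\theta>0$. One pass through the inputs $\theta s^1,\dots,\theta s^N$ is therefore an Euler step of length $\mu\theta^2$, with error $O(\theta^4)$. Let $\theta\to0$.

For (c), let $\dot g=\lambda(q-\lambda g)$, where $\lambda=g^Tq$ and $g(0)=H^Ta$. Then $\lambda(0)=|(Hq)_+|$ and

$$\dot\lambda=\lambda(1-\lambda^2),\qquad \tfrac{d}{dt}(g-\lambda q)=-\lambda^2(g-\lambda q),$$

so $\lambda>0$ and $g\to q$. The matrix $H(t)=H+a(g(t)-g(0))^T$ satisfies $(H(t)q)_+=\lambda a$ and $H(t)^Ta=g$. Hence it solves $\dot H=f(H,q)$, and we apply (b). ∎

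### B. Linear PCA Subspace Regions

A nonempty index set $J$ is an *active set* of $H$ if, for some $q>0$, the vector $Hq$ is positive on $J$ and negative off $J$. Every admissible matrix has an active set. For inputs near $q$, the rows $H_J$ follow the linear subspace rule [10] and the other rows are fixed.

Let $r=\operatorname{rank}H_J$, and let the $r$ columns of $B$ be an orthonormal basis for the column space of $H_J$. We take $B=I$ if $r=|J|$. Define the nonempty open convex cones

$$\mathcal A=\{a\in\mathbb R^r:Ba>0\},\qquad \mathcal Z=\{q>0:h_l^Tq<0\text{ for all }l\notin J\}.$$

A *frame* is an $r\times n$ matrix $G$ with $GG^T=I$. Let $H[G]$ denote $H$ with $H_J$ replaced by $BG$.

If $H$ is admissible and $q=G^Ta\in\overline{\mathcal Z}$ for some $a\in\mathcal A$, then $H[G]$ is admissible. Indeed, its rows in $J$ are positive at $q$, its other rows are nonpositive at $q$, and the rows of $BG$ satisfy the same linear relations as those of $H_J$.

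**Lemma 3:** *Let $\mathcal F$ be the set of frames $G$ with $G^Ta\in\mathcal Z$ for some $a\in\mathcal A$. Then $H\leadsto H[G]$ for some $G\in\mathcal F$. If $r<n$, then $H\leadsto H[G]$ for every frame such that $G^Ta\in\overline{\mathcal Z}$ for some unit vector $a\in\overline{\mathcal A}$.*

*Proof:* Write $H_J=BG_0$. Take a unit vector $q$ as in the definition of an active set, and put $a_1=G_0q/|G_0q|\in\mathcal A$. The move (5) replaces $G_0$ by $G_1=(I-a_1a_1^T)G_0+a_1q^T$, which satisfies $G_1q=a_1$ and $G_1^Ta_1=q$. If $b^TG_1=0$, then $b^Ta_1=0$ and hence $b^TG_0=0$. Thus $G_1$ has rank $r$ and a singular value decomposition

$$G_1=a_1q^T+\sum_{l=2}^r\sigma_la_lq_l^T,\qquad\sigma_l>0.$$

Choose $\theta>0$ so small that $q\pm\theta q_l\in\mathcal Z$ and $a_1\pm\theta\sigma a_l\in\mathcal A$ for every $\sigma$ between $\sigma_l$ and $1$. For the inputs $q\pm\theta q_l$, the equation of Lemma 2(b) becomes

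$$\dot G=G\Big(2(r-1)qq^T+2\theta^2\sum_{l\ge2}q_lq_l^T\Big)(I-G^TG).$$

Its solution has fixed singular vectors and $\dot\sigma_l=2\theta^2\sigma_l(1-\sigma_l^2)$. The limit is a frame in $\mathcal F$, proving the first claim.

Now let $r<n$ and $G\in\mathcal F$. Append rows to $G$ to form an orthogonal matrix $R$. By openness, there is a basis of unit vectors $b_1,\dots,b_r\in\mathcal A$ with $G^Tb_i\in\mathcal Z$. When necessary, regard these as vectors in $\mathbb R^n$ by appending zeros. Let $\mathcal O$ be a connected open neighborhood of $R$ in the orthogonal group such that $R'^Tb_i\in\mathcal Z$ for all $R'\in\mathcal O$ and all $i$. Put

$$X_{il}=b_ie_l^T-e_lb_i^T,\qquad i\le r<l.$$

Suppose that $R'$ and $R''=e^{tX_{il}}R'$ lie in $\mathcal O$, with $|t|<\pi/2$, and let $G',G''$ be their first $r$ rows. The vector $q'=G''^Tb_i$ lies in $\mathcal Z$, and

$$G'q'=(\cos t)\,b_i,\qquad G''=G'+b_i(q'-G'^Tb_i)^T.$$

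Thus (5) gives $H[G']\leadsto H[G'']$, for either sign of $t$.

We now use the Chow–Rashevskii theorem [11, Ch. 5]. It states that if smooth vector fields on a connected manifold, together with their iterated brackets, span every tangent space, then any two points are joined by finitely many arcs of their integral curves, traversed in either direction. The $X_{il}$ span the matrices $e_je_l^T-e_le_j^T$ with $j\le r<l$, and commutators of these supply all the remaining skew-symmetric matrices. The theorem therefore applies to the fields $R'\mapsto X_{il}R'$ on $\mathcal O$. It follows that $H[G]\leadsto H[G']\leadsto H[G]$ for every frame $G'$ near $G$.

The classes of mutually reachable frames are thus open in $\mathcal F$. To see that $\mathcal F$ is connected, consider the pairs $(G,a)$ with $a\in\mathcal A$, $|a|=1$ and $G^Ta\in\mathcal Z$. Under $(G,a)\mapsto(a,G^Ta)$, they form a fiber bundle over the product of the unit sections of $\mathcal A$ and $\mathcal Z$, which is connected. The fiber is the Stiefel manifold of $r-1$ orthonormal vectors in $\mathbb R^{n-1}$, which is connected because $r<n$.

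Hence $\mathcal F$ is a single class. Finally, any frame in the second claim can be moved into $\mathcal F$ by arbitrarily small rotations on the left and right. ∎

### C. Multisource Case: Reachability

Call a matrix *nearly separating* if, for some $j$, its rows are the $e_i^T$ with $i\ne j$, together with a row $h^T$ that has $h_j>0$ and a negative entry.

**Lemma 4:** *If $H$ is admissible, and is either singular or has a negative entry, then $H\leadsto H'$ for a nearly separating $H'$.*

*Proof:* First, $H$ has an active set $J$ of rank $r<n$. This is clear if $H$ is singular or has a proper active set. Otherwise, take a generic segment in the positive orthant from a point where $Hq>0$ to one where $Hq$ has a negative entry. The entries change sign one at a time, giving an active set of size $n-1$.

*Removing dependent rows.* Suppose $r<|J|$. Admissibility forces $r\ge2$, so $\mathcal A$ has a unit boundary vector $a$. Then $Ba$ is nonnegative and nonzero, with a zero entry. Choose a unit $q\in\mathcal Z$ and a frame with $G^Ta=q$. Since $\mathcal Z$ is open, $G\in\mathcal F$, so $H[G]$ is admissible and reachable by Lemma 3. A small generic perturbation of $q$ that makes the zero entry negative gives a strictly smaller active set. Repeating, we arrive at $r=|J|<n$.

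*Adding a row.* Suppose $r=|J|<n-1$. The hyperplanes $h_l^\perp$, $l\notin J$, are distinct, because these rows are all negative on $\mathcal Z$ and are not positively proportional. Each of the rows has a positive entry, so a suitable generic segment leaves $\mathcal Z$ at a point $q>0$ lying on just one hyperplane $h_l^\perp$. Normalize $q$. Choose a frame whose rows are orthogonal to $h_l$ and which satisfies $G^Ta=q$ for a unit vector $a>0$.

The matrix $H[G]$ is admissible and reachable by Lemma 3. The input $q+th_l$, for small $t>0$, shows that it has the active set $J\cup\{l\}$, whose rows are independent. Repeating, we arrive at $r=|J|=n-1$.

*Aligning the rows.* The remaining row $h^T$ has a negative entry $h_l$, since $\mathcal Z$ is nonempty, and a positive entry $h_j$. Let $G$ have rows $e_i^T$, $i\ne j$. Then $e_l\in\overline{\mathcal Z}$, and $e_l=G^Ta$ for a coordinate vector $a\in\overline{\mathcal A}$. Lemma 3 completes the proof. ∎

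**Lemma 5:** *If $H$ is admissible, then $H\leadsto P$ for a permutation matrix $P$.*

*Proof:* The move (5) with $q=e_j$ turns a nearly separating matrix into a permutation matrix. By Lemma 4, only nonnegative nonsingular $H$ remain. For these, Lemma 3 leads to an admissible orthogonal matrix. This is either a permutation matrix or has a negative entry, in which case Lemma 4 applies. ∎

### D. Multisource Case: Stability

In this subsection, assume either that $0<\rho<1$, or that $\rho=0$ and (B1) or (B2) holds. Positive constants $c,K$ may change from line to line. They, and all error terms, are uniform in sufficiently small $\mu$. Put

$$M=I-\gamma mm^T,\qquad\gamma=\frac{2(1-\rho)\mu}{\rho+2(1-\rho)\mu(1+|m|^2)}.$$

Then $C^{-1}\preceq M\preceq I$, and

$$M\big(\rho I+2(1-\rho)\mu C\big)\text{ is a multiple of }I. \tag{6}$$

**Lemma 6:** *Let $\Omega$ be skew-symmetric and $w=(s+\Omega s)_-$. If $\mu$ and $\|\Omega\|$ are sufficiently small, then $E\{w^T\Omega Ms\}\le-c\|\Omega\|^3$.*

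*Proof:* Put $a=\|\Omega\|$, $Z_i=-(\Omega s)_i$ and $\beta_i=E\{Z_i\}=O(a)$. Note that $Z_i$ does not involve $s_i$, and that

$$w_i=(Z_i-s_i)_+\le a|s|\,1[s_i\le a|s|].$$

By (A2), $E\{w_i|s|\}=O(a^2)$ and $E\{w_is_i\}=O(a^3)$. We have

$$E\{w^T\Omega Ms\}=-D+\gamma\sum_i\beta_iE\{w_i\,m^Ts\},\qquad D=\sum_iE\{w_iZ_i\}\ge E|w|^2. \tag{7}$$

Some entry satisfies $\Omega_{ij}\le-a/n$. On the box where $s_j\in[\delta/2,\delta]$, $s_i\le a\delta/(8n)$ and all other coordinates are at most $\delta/(8n^2)$, we have $w_i\ge a\delta/(4n)$. By (A1), this box has probability at least $ca$, so $D\ge ca^3$.

If $\rho>0$, then $\gamma\le2\mu/\rho$. The term added to $-D$ in (7) is then $O(\mu a^3)$, and the result follows.

If $\rho=0$, then $\gamma=1/(1+|m|^2)$. Put $T_i=\sum_{j\ne i}m_js_j$. Replacing $m^Ts$ by $T_i$ in (7) costs $O(a^4)$, so it suffices to find a fixed $\theta<1$ with

$$\gamma\beta_iE\{w_iT_i\}\le\theta E\{w_iZ_i\}+o(a^3). \tag{8}$$

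Under (B1), $E\{s_j\mid s_i,T_i\}=m_jT_i/\tau_i$ for $j\ne i$. Hence $\bar Z_i:=E\{Z_i\mid s_i,T_i\}=\beta_iT_i/\tau_i$. By monotonicity of rectification,

$$E\{w_i(Z_i-\bar Z_i)\}=E\{[(Z_i-s_i)_+-(\bar Z_i-s_i)_+](Z_i-\bar Z_i)\}\ge0.$$

This gives (8) with $\theta=\max_i\gamma\tau_i<1$.

Under (B2), integrating $w_i$ over $s_i$ gives $\frac12p_i(0+)(Z_i)_+^2$, with error at most $a^2|s|^2\omega(a|s|)$, where $\omega$ is bounded and $\omega(0+)=0$. By dominated convergence, this substitution changes each side of (8) by $o(a^3)$. Since $\beta_i\le(E\{(Z_i)_+^3\})^{1/3}$, Hölder's inequality gives

$$\gamma\beta_iE\{(Z_i)_+^2T_i\}\le\gamma(E\{T_i^3\})^{1/3}\,E\{(Z_i)_+^3\}.$$

Finally, $T_i$ has mean and variance $\tau_i$, so (B2) yields

$$E\{T_i^3\}=\tau_i^3+3\tau_i^2+\sum_{j\ne i}m_j^3\kappa_j\le\tau_i^3+3(1+m_i^2)\tau_i^2+3\tau_i<(\tau_i+1+m_i^2)^3=\gamma^{-3}.$$

This proves (8). ∎

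**Lemma 7:** *There are $\mu_0,\eta>0$ such that, for each $0<\mu\le\mu_0$ and each permutation matrix $P$, there is a function $\Lambda_P$ with values in $[0,\eta]$ satisfying, for every $H$,*

$$c\min\{1,\|H-P\|^2\}\le\Lambda_P(H)\le K\|H-P\|^2, \tag{9}$$

$$E\{\Lambda_P(H_{k+1})\mid H_k=H\}\le\Lambda_P(H)-c\mu\Lambda_P(H)^{3/2}\,1[\Lambda_P(H)<\eta]. \tag{10}$$

*Proof:* Row permutations commute with (3), and with $\Pi$ on nonsingular matrices. We shall use the formula for $\Pi$ only near $P$, so we may take $P=I$.

Let $\epsilon=\|H-I\|$ be small. Let $\Omega$ be the skew-symmetric part of $(HH^T)^{-1/2}H$, and let $S=(H^TH-I)/2$. The differentials of these smooth maps at $I$ take skew-symmetric and symmetric parts, respectively. In particular, $H-I=\Omega+S+O(\epsilon^2)$. Near $I$ no row is negated, so $\Pi$ sends $(\Omega,S)$ to $(\Omega,0)$.

We first estimate the update. With $v=(Hs)_-$ and $w$ as in Lemma 6,

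$$s-H^Tu=-2Ss-H^Tv,\qquad|u-s|\le\epsilon|s|,\qquad v_i\le\epsilon|s|\,1[s_i\le\epsilon|s|],$$

$$|v_i-w_i|\le K(\|S\|+\epsilon^2)|s|\,1[s_i\le2\epsilon|s|].$$

By (A2), $E\{sw^T\}=O(\epsilon^2)$, and

$$F=-2CS-E\{sw^T\}+O(\epsilon\|S\|+\epsilon^3),\qquad E\|f\|^2\le K(\|S\|^2+\epsilon^3). \tag{11}$$

Define

$$L=\langle\Omega,M\Omega\rangle+\frac2{1-\rho}\langle\Omega,MS\rangle+K_0\|S\|^2.$$

Choose $K_0$ so large that $c\epsilon^2\le L\le K\epsilon^2$ and $4(1-\rho)K_0\ge4\|C\|+1$. Averaging over the second step of the algorithm gives

$$\Psi:=(1-\rho)L+\rho L\circ\Pi=\langle\Omega,M\Omega\rangle+2\langle\Omega,MS\rangle+(1-\rho)K_0\|S\|^2.$$

Write $F_a$ for the skew-symmetric part of $F$. Using (11), Lemma 6 and $C\succeq I$, we obtain

$$\begin{aligned}d\Psi(F)&=2\langle\Omega,MF\rangle+2\langle F_a,MS\rangle+2(1-\rho)K_0\langle S,F\rangle+O(\epsilon^2\|F\|)\\&\le-4\langle\Omega,MCS\rangle-c\|\Omega\|^3-\|S\|^2+O(\epsilon^2\|S\|+\epsilon^4).\end{aligned}$$

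Also,

$$\Psi-L=-\frac{2\rho}{1-\rho}\langle\Omega,MS\rangle-\rho K_0\|S\|^2.$$

The two cross terms cancel in $\Psi-L+\mu\,d\Psi(F)$, by (6) and $\langle\Omega,S\rangle=0$. Moreover, $\epsilon^3\le K(\|\Omega\|^3+\|S\|^2)$ and $\epsilon^2\|S\|\le\epsilon^{1/2}(\epsilon^3+\|S\|^2)$. For small $\epsilon$ we therefore have

$$\Psi-L+\mu\,d\Psi(F)\le-c\mu(\epsilon^3+\|S\|^2). \tag{12}$$

It remains to allow for large steps. Fix a small ball $\mathcal B$ about $I$ on which the above holds, and a smaller concentric ball $\mathcal B'$ with $\Pi\mathcal B'\subset\mathcal B$. For $\eta\le1$, set $\Lambda_I=\min(L,\eta)$ on $\mathcal B$ and $\Lambda_I=\eta$ elsewhere. If $\epsilon$ is at most half the radius of $\mathcal B'$, then for every matrix $\Delta$,

$$(1-\rho)\Lambda_I(H+\Delta)+\rho\Lambda_I(\Pi(H+\Delta))\le\Psi(H)+d\Psi_H(\Delta)+K\|\Delta\|^2.$$

For $H+\Delta\in\mathcal B'$ this follows from Taylor's theorem. Otherwise $\|\Delta\|$ is bounded below, and a large $K$, independent of $\eta$, makes the right side at least $1$.

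Take $\eta$ so small that all these estimates apply whenever $\Lambda_I(H)<\eta$. Substituting $\Delta=\mu f$ and using (11) and (12), the expected increment of $\Lambda_I$ is then at most $(-c\mu+K\mu^2)(\epsilon^3+\|S\|^2)$. This gives (10) for small $\mu$. When $\Lambda_I(H)=\eta$, (10) is immediate, and (9) follows from the bounds on $L$. ∎

### E. Multisource Case: Convergence

Under the assumptions of Lemma 7, each $\Lambda_P(H_k)$ is a bounded supermartingale and so converges almost surely. Summing (10) over $k$ shows that its limit is $0$ or $\eta$. By (9), the limit is $0$ exactly when $H_k\to P$. Consequently,

$$\Pr(H_l\not\to P\text{ as }l\to\infty\mid H_k)\le\Lambda_P(H_k)/\eta. \tag{13}$$

*Proof of Theorem 1:* The function $\Lambda=\min_P\Lambda_P$ also satisfies (10). The map $\Pi$ takes values in the compact set

$$\mathcal K=\{H:HH^T=I,\ Hm\ge0\},$$

whose elements are admissible because $m>0$. By Lemmas 5 and 2(a) and compactness, there are $T$ and $p>0$ such that, from anywhere in $\mathcal K$, the unmodified rule enters $\{\Lambda<\eta/2\}$ within $T$ steps with probability at least $p$.

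From an arbitrary matrix, the algorithm therefore enters this set within $T+1$ steps with probability at least $p'=\rho(1-\rho)^Tp$. Optional stopping gives

$$E\{\Lambda(H_{k+T+1})\mid H_k\}\le\eta(1-p'/2).$$

Use this bound when $\Lambda(H_k)=\eta$, and (10) otherwise. For some $c'>0$, now depending on $\mu$, we get

$$E\{\Lambda(H_{k+T+1})\mid H_k\}\le\Lambda(H_k)-c'\Lambda(H_k)^{3/2}.$$

By Jensen's inequality, $x_j=E\{\Lambda(H_{j(T+1)})\}$ satisfies $x_{j+1}\le x_j-c'x_j^{3/2}$. Hence $x_{j+1}^{-1/2}\ge x_j^{-1/2}+c'/2$, and by monotonicity $E\{\Lambda(H_k)\}=O(k^{-2})$, uniformly in $H_0$. Thus almost surely some $\Lambda_P(H_k)$ tends to zero, which proves convergence.

Finally, apply (9) and (13) to a permutation attaining the minimum in $\Lambda(H_k)$. This bounds the left side of (4) by a constant times $E\{\Lambda(H_k)\}$. ∎

*Proof of Theorem 2(a)–(c):* Let $\mathcal N$ be an open neighborhood of the set of permutation matrices, and let $\phi(H)$ be the probability of ever visiting $\mathcal N$ from $H$. By the Markov property and Lévy's zero–one law, $\phi(H_k)$ converges almost surely to the indicator that $\mathcal N$ is visited infinitely often. By Lemmas 5 and 2(a), $\phi$ is bounded away from zero near each admissible matrix. An admissible limit point therefore forces the indicator to be one. A shrinking sequence of neighborhoods gives (a).

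For (b), if $P$ is a limit point, then the convergent sequence $\Lambda_P(H_k)$ has limit zero, so $H_k\to P$. By (9) and (13), $\pi(H_0)\to1$ as $H_0\to P$. Lemmas 5 and 2(a) now give $\pi(H_0)>0$ for admissible $H_0$, and Lemma 1 gives the converse.

For (c), we have $\Psi=L$ when $\rho=0$. Thus (12) gives $\dot L\le-cL^{3/2}$ near $P$, so $L=O(t^{-2})$. ∎

### F. Loss of an Output

*Proof of Theorem 2(d):* By Lemma 1 we may assume that $H_0$ is admissible. By Lemmas 1 and 2(a), it suffices to reach a matrix with a strictly negative row. Apply Lemma 4 and relabel, so that the rows are $e_1^T,\dots,e_{n-1}^T$ and

$$h^T=(-c,h_2,\dots,h_{n-1},d),\qquad c,d>0.$$

Put $\ell=(c^2+d^2)^{1/2}$. For small $t>0$, apply (5) with $q$ along $d\,e_1+(c+t)e_n$, so that $a$ lies along $e_1+te_n$. The first row becomes $q+O(t)$, and $h$ becomes $h+t(q-e_1)+O(t^2)$. Next apply (5) with $q=e_1$, which restores the first row and changes nothing else. These two moves form an Euler step for

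$$\dot c=1-d/\ell,\qquad\dot d=c/\ell,$$

with the other entries fixed. Every point of this trajectory is therefore reachable. Along it, $c$ increases and $\ell-d$ is a positive constant. Hence $d\to\infty$, with $c$ of order $\sqrt d$.

Say that the input $\theta e_j$ has *strength* $\mu\theta^2$. The inputs below lie in $[0,\delta]^n$ once $d$ is large.

For $n\ge3$, put $g=-(h+\mathbf1)/|h+\mathbf1|$, where $\mathbf1$ is the vector of ones. Then $g_1>0>g_n$. Choose a frame of $n-1$ rows whose first row is $g$ and whose second lies along $e_1-g_1g$. The vector $e_1\in\overline{\mathcal Z}$ is a nonnegative combination of these two rows, so Lemma 3 lets us put this frame in place of the first $n-1$ rows.

An input along $e_n$ of strength $2/d^2$ now changes $h$ to $h'=-h+O(1/d)$. It leaves $g$ unchanged and the other rows bounded. An input along $e_1$ of strength $1/((c-1)h_1')$ then changes $g$ to

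$$\frac{-h-\mathbf1-h'+O(1/c)}{|h+\mathbf1|}=\frac{-\mathbf1+O(1/c)}{|h+\mathbf1|}<0.$$

For $n=2$, put $d'=d-2/d$. Inputs along $e_2$ and $e_1$, of strengths $2/d^2$ and $2/c^2$, give

$$\begin{pmatrix}1&0\\-c&d\end{pmatrix}\mapsto\begin{pmatrix}1&0\\c&-d'\end{pmatrix}\mapsto\begin{pmatrix}-1&2d'/c\\-c&d'\end{pmatrix}.$$

An input along $e_2$ of strength slightly above $1/(d'^2(1+4/c^2)-1)$ makes the second column negative. The lower left entry is then arbitrarily close to

$$-c+c\,\frac{1+2/c^2}{1+4/c^2-1/d'^2},$$

which is negative for large $d$. ∎

## IV. Examples

### A. Source Distributions

The i.i.d. uniform sources simulated in [1] are regular and satisfy (B1). For uniform, exponential and half-normal sources, $m_j\kappa_j$ equals $0$, $2$ and about $1.32$, respectively, so every independent combination of them satisfies (B2). Regular sources drawn from any fixed finite list of distributions satisfy (B2) for all large $n$, since $\tau_i$ grows with $n$.

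For a dependent example, multiply the uniform density on $[0,\sqrt{12}]^n$ by $1+\frac12\prod_j\cos(2\pi s_j/\sqrt{12})$. The mean and covariance are unchanged, and (A1), (A2) and (B1) hold.

### B. Optimality of the Rate

Take $n\ge3$ i.i.d. uniform sources. Compare the mixing matrices $I$ and $R$, where $R$ is a plane rotation through a small angle $\theta$ that fixes $m$. The two data distributions have the same mean and covariance. They are uniform on nearly coincident cubes, and their total variation distance is at most $K\theta$.

For $\theta=1/(2Kk)$, the distributions of $k$ samples are therefore within total variation distance $1/2$. No matrix $W$ has both $W$ and $WR$ at distance less than $\theta/2$ from permutation matrices. Any estimator thus has error at least $\theta/2$, with probability at least $1/4$, in one of the two cases. The exponent in (4) cannot be improved by any algorithm.

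## V. Discussion

Our global results concern the online algorithm, and we claim only local stability for the ode. Assumptions (A1) and (A2) ask for more regularity than well-groundedness alone, and in particular exclude an atom at zero. We do not know whether (B1) and (B2) can be dropped from Theorem 2(b) and (c). Theorem 1 needs neither.

The constant $K_1$ comes from a compactness argument and may grow very quickly with $n$ and $1/\mu$. Thus (4) gives the order of the eventual error, but not a practical bound on the initial search. It also relies on exact whitening.

## VI. Conclusion

We have shown that, for any number of sources, the inputs to the nonnegative PCA rule can steer every admissible matrix to a separating one. With occasional orthonormalization and sign correction, the online algorithm converges almost surely from every initial value, at the optimal rate. Without this step, under (B1) or (B2), almost every run either separates the sources or has no admissible limit point. Both outcomes have positive probability from any admissible initial matrix with a negative entry.
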